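# A nearly instance-optimal infeasible interior-point algorithm for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteration bounds for interior-point methods are usually far larger than the number of steps a given problem requires. Counting one Cholesky factorization as one iteration, Yang stated the bound $O(\sqrt nL)$ for an arc-search infeasible algorithm, where $L$ is of order $\log(1/\epsilon)$. We improve both factors. Let $T$ be the least number of line segments and elliptic arcs that solve the given problem inside a polynomially wide neighborhood of the infeasible central path. We propose a deterministic algorithm that needs $O(T\log(2+L/T))$ iterations, each consisting of one factorization and $O(n^{3/4})$ back-solves. On every instance, and in every dimension, it is therefore within a factor $O(\log\log(1/\epsilon))$ of the best line-search or arc-search trajectory in the neighborhood. With $O(\sqrt n)$ back-solves per iteration, the bound grows by a factor $O(\log n)$.

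**Keywords:** Polynomial algorithm, arc-search, infeasible interior-point method, straight line complexity, linear programming.

**AMS subject classifications:** 90C05, 90C51.

## 1 Introduction

Interior-point codes commonly finish in a few dozen iterations, although the standard bounds grow like the square root of the number $n$ of variables. Todd [13] asked for an explanation of this difference. Motivated by his question, Yang [16] proposed two infeasible algorithms that search along ellipses in wide neighborhoods, with bounds $O(n^{3/2}L)$ and $O(\sqrt nL)$. He measures work by the number of Cholesky factorizations, because back-solves are much cheaper. His constants depend on the distance from the initial point to a feasible point. In the second bound, they also depend on a centrality constant defined from the run itself [16, Corollary 5.1].

Several other worst-case bounds are known. Infeasible algorithms with $O(nL)$ iterations are given in [11, 17], and the self-dual embedding gives $O(\sqrt nL)$ [18]. For $m$ equality constraints, Lee and Sidford [8] need $\tilde O(\sqrt mL)$ linear systems. Jiang, Kyng and Zöcklein [5] recently reduced the duality gap by a constant factor per iteration. Each of their iterations forms an $n\times n$ projection matrix and runs a randomized coordinate method on it.

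A second line of work, going back to Vavasis and Ye [14], exploits the straight parts of the central path. Suppose that a feasible trajectory of $T$ segments in the wide neighborhood solves the problem. Then the algorithm of Allamigeon, Dadush, Loho, Natura and Végh [2] takes $O(n^{3/2}T\log n)$ iterations. Dadush, Ma, Natura and Végh [3] reduce the running time to about matrix multiplication time per segment, using trust-region steps and the data structures of fast short-step methods.

The purpose of this paper is to remove the dimension from the ratio between the number of factorizations and $T$. We also allow infeasible initial points, and we let the competing trajectory use the ellipses of [16]. Our main result is Theorem 5.1. For neighborhoods of polynomial width, it compares with earlier bounds as follows.

| Algorithm | Iterations | Main work in an iteration |
|---|---|---|
| [16] | $O(\sqrt nL)$ | one factorization, $O(1)$ back-solves |
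| [8] | $\tilde O(\sqrt mL)$ | $\tilde O(1)$ linear systems |
| [5] | $O(L+\log n)$ | explicit projection matrix, $\tilde O(n^2)$ expected time |
| [2] | $O(n^{3/2}T\log n)$ | a subspace layered least squares step |
| This paper | $O(T\log n\,\log(2+L/T))$ | one factorization, $O(\sqrt n)$ back-solves |
| This paper | $O(T\log(2+L/T))$ | one factorization, $O(n^{3/4})$ back-solves |

For the usual initial points, the last two versions also need at most $O(L+\log n)$ and $O(1+L/\log n)$ iterations respectively, whatever $T$ is.

The proof has three parts.

1. Every arc in the neighborhood forces the central path, drawn in logarithmic coordinates, to be close to at most twelve straight pieces. Such coordinates were used for lower bounds in [1]. For segments, the statement corresponds to the polarization property of [2].
2. The neighborhood can be reached with few factorizations from a rough guess of the scaling $x/s$. The guess need not satisfy any equality constraint.
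3. Extrapolating the logarithm of the scaling provides such guesses far ahead on the path.

The second part combines Karmarkar's partial updating [7] with a step resembling Douglas–Rachford splitting [9]. The $\ell_1$ estimate behind it is classical and is central to [5]. Factorizations are also reused in [12, Chapter 8], and progress steps are balanced against low-rank updates in [6].

We work in exact arithmetic and report no numerical tests. Unlike the bounds of [2, 3], ours keeps a doubly logarithmic dependence on $\epsilon$. We do not improve the running time for dense matrices. The gain is in the number of factorizations, which here are all of the ordinary normal equations and so preserve their sparsity pattern.

Section 2 describes the problem and defines $T$. Sections 3, 4 and 5 treat the three parts above. Section 6 bounds the work in one iteration, and Section 7 concludes.

## 2 Problem Descriptions

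For $A\in\mathbf R^{m\times n}$, consider the primal and dual problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^T\lambda: A^T\lambda+s=c,\ s\ge0\}.\tag{1}$$

We write $e$ for the vector of ones, $x\circ s$ for the componentwise product, and $\|\cdot\|$ for the Euclidean norm. Quotients, square roots, $\exp$, $\log$ and positive parts act componentwise, and each scalar evaluation counts as one operation. For pairs $z=(x,s)$ and $z'=(x',s')$, let

$$\langle z,z'\rangle=x^Ts'+s^Tx',\qquad y(z)=\tfrac12\log(x/s)\quad\text{if } z>0.$$

The initial point $(x^0,\lambda^0,s^0)$ has residuals $r_b^0=Ax^0-b$ and $r_c^0=A^T\lambda^0+s^0-c$, and duality measure $\mu_0=(x^0)^Ts^0/n$.

**Assumption 1.** *$A$ has full row rank.*

**Assumption 2.** *Problem (1) has an optimal pair $z^*=(x^*,s^*)$.*

**Assumption 3.** *$z^0>0$ and $x^0\circ s^0\ge\theta\mu_0e$, where $\theta\in(0,1/12]$ is a parameter.*

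Every positive initial point satisfies Assumption 3 for a suitable $\theta$. For $0\le\nu\le1$, define

$$\mathcal L_\nu=\{(x,s): Ax=b+\nu r_b^0,\ \ A^T\lambda+s=c+\nu r_c^0\text{ for some }\lambda\}.$$

Two points of this set satisfy $(x-x')^T(s-s')=0$, that is,

$$\langle z,z'\rangle=x^Ts+x'^Ts'\qquad(z,z'\in\mathcal L_\nu).\tag{2}$$

For $\nu>0$, the set $\mathcal L_\nu$ contains the positive point $\nu z^0+(1-\nu)z^*$. It therefore contains exactly one positive point with $x\circ s=\nu\mu_0e$ [15, Chapter 2]. These points form the infeasible central path. We put $\ell=-\log\nu$, denote the point by $z^c(\ell)$, and set $y^c(\ell)=y(z^c(\ell))$. The wide neighborhood is

$$\mathcal N(\theta)=\{(z,\nu): 0<\nu\le1,\ \ 0<z\in\mathcal L_\nu,\ \ x\circ s\ge\theta\nu\mu_0e,\ \ x^Ts\le n\nu\mu_0/\theta\}.$$

Given $\epsilon>0$, let

$$L=\log\frac{\max\{\|r_b^0\|,\|r_c^0\|,12n\mu_0\}}{\epsilon},\qquad E=32+4\log\frac n\theta .$$

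We assume $L>0$. At a point of $\mathcal N(1/12)$ with $\ell=L$, the gap $x^Ts$ and both residual norms are at most $\epsilon$. We call such a point an *$\epsilon$-solution*.

An *arc* is a continuous curve $(x,s,\nu)=P(t)/Q(t)$ on a compact interval, where the components of $P$ are polynomials of degree at most two and $1\le Q\le2$. Line segments are arcs. So are the ellipses

$$z^k-\dot z\sin\alpha+\ddot z(1-\cos\alpha),\qquad \nu=\nu_k(1-\sin\alpha),\qquad 0\le\alpha\le\alpha_k\le\pi/2,$$

of [16], as one sees by taking $t=\tan(\alpha/2)$ and $Q=1+t^2$.

**Definition.** $T$ is the least number of arcs forming a continuous curve in $\mathcal N(\theta)$ from $\ell=0$ to $\ell=L$.

Any method that moves along one arc per iteration and keeps its arcs in $\mathcal N(\theta)$ needs at least $T$ iterations to reach $\ell=L$. This holds however its directions and step sizes are chosen.

If $z^0$ is feasible, then $x^Ts$ is affine on the feasible set, and we may take $\nu=x^Ts/(n\mu_0)$. The definition then covers the usual neighborhood $x_is_i\ge\theta x^Ts/n$, which is $\mathcal F_1$ in [16]. If $z^0$ is infeasible, it also requires the relative reductions of the gap and the residuals to agree within a factor $1/\theta$.

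## 3 Arcs in Logarithmic Coordinates

A point of the neighborhood determines $y^c$ up to a logarithmic error.

**Lemma 3.1.** *If $(z,\nu)\in\mathcal N(\theta)$, then $\|y(z)-y^c(\ell)\|_\infty\le\log(2n\theta^{-3/2})\le E$.*

**Proof.** Let $\alpha_i=x_i/x_i^c$ and $\beta_i=s_i/s_i^c$. By (2), $\sum_i(\alpha_i+\beta_i)\le 2n/\theta$. Since $\alpha_i\beta_i\ge\theta$, we have $\sqrt{\alpha_i/\beta_i}=\alpha_i/\sqrt{\alpha_i\beta_i}\le2n\theta^{-3/2}$. The same bound holds for $\sqrt{\beta_i/\alpha_i}$. ∎

We next compare polynomials with monomials, a device familiar from harmonic analysis [4]. Given a real number $t_0$ and a nonzero polynomial $P(t)=p\prod_j(t-t_j)$ with complex roots $t_j$, put

$$\bar P(w)=|p|\prod_j\max\{w,|t_j-t_0|\},\qquad w\ge0.$$

This construction is multiplicative. Moreover, $\log\bar P$ is a convex function of $\log w$, with slopes between $0$ and $\deg P$.

**Lemma 3.2.** *The following hold for real $t$.*

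*(a) $|P(t)|\le2^{\deg P}\bar P(|t-t_0|)$.*

*(b) If $|t-t_0|\le|t-t_j|$ for all $j$, then $|P(t)|\ge2^{-\deg P}\bar P(|t-t_0|)$.*

*(c) Let $\deg P\le4$ and $w>0$. Every closed subinterval of $[t_0-2w,t_0+2w]$ of length at least $w/2$ contains a point with $|P(t)|\ge2^{-24}\bar P(w)$.*

**Proof.** Parts (a) and (b) follow by applying the triangle inequality to each factor.

For (c), four open intervals of radius $w/16$ cannot cover the subinterval. Hence it contains a point $t$ at distance at least $w/16$ from every root. If $|t_j-t_0|\le4w$, then $|t-t_j|\ge\max\{w,|t_j-t_0|\}/64$. Otherwise $|t-t_j|\ge|t_j-t_0|/2$. Multiplying these bounds proves (c). ∎

Call a closed interval *straight* if there is an affine map $g:\mathbf R\to\mathbf R^n$ with $\|g'\|_\infty\le1$ such that $\|y^c(\ell)-g(\ell)\|_\infty\le E$ on the interval.

**Lemma 3.3.** *The values of $\ell$ on an arc in $\mathcal N(\theta)$ are covered by at most twelve straight intervals.*

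**Proof.** The function $R=\mu_0Q\nu$ is a positive polynomial of degree at most two. We first cut the parameter interval into at most twelve pieces. Each piece will have a point $t_0$ outside its interior, a number $\gamma>0$, and an exponent $k\in\{0,1,2\}$. On the piece, $w=|t-t_0|$ will range over an interval $[w_0,w_1]$, and

$$w_1\ge4w_0,\qquad \gamma w^k/16\le R(t)\le16\gamma w^k.\tag{3}$$

If $R$ is constant, take one piece, with $t_0$ an endpoint and $k=0$. Otherwise, assign to each $t$ the nearest real part $t_0$ of a root of $R$. This gives at most two cells. Cut each cell at $t_0$ and at the points $t_0\pm|t_j-t_0|$, which gives at most six pieces per cell.

On each piece, $\bar R(w)=\gamma w^k$, and $1/4\le R/\bar R\le4$ by Lemma 3.2(a) and (b). If $w_1<4w_0$, then $R$ is within a factor $16$ of a constant. In that case, move $t_0$ to an endpoint and take $k=0$. This proves (3).

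Fix a piece and an index $i$. Let $U=Qx_i$, $V=Qs_i$ and $F=32n/\theta$. The neighborhood conditions give $\theta\le UV/R\le2n/\theta$, so

$$\gamma w^k/F\le UV\le F\gamma w^k.\tag{4}$$

For positive $w\in[w_0,w_1]$, one of $[w/2,w]$ and $[w,2w]$ lies in $[w_0,w_1]$. Applying Lemma 3.2(a) and (c) to $UV$ therefore gives

$$\gamma w^k/(16F)\le\bar U(w)\bar V(w)\le2^{26}F\gamma w^k.\tag{5}$$

If $w_0=0$, then $k=0$ by (3), and (5) extends to $w=0$ by continuity.

Put $a=\log(2^{30}F^2)$, $\phi=\log\bar U$ and $\psi=\log\bar V$. The numbers $\log(4\bar U/U)$ and $\log(4\bar V/V)$ are nonnegative, and their sum is at most $a$ by (4) and (5). Hence

$$\big|y_i(z(t))-\tfrac12(\phi-\psi)\big|\le a/2.$$

Also by (5), the values of $\phi+\psi-k\log w$ lie in an interval of length $a$. There are two cases.

*Case 1: $k=0$.* Both $\phi$ and $\psi$ are nondecreasing, and their sum varies by at most $a$. Thus $\frac12(\phi-\psi)$ is within $a/2$ of a constant.

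*Case 2: $k\ge1$.* As convex functions of $\log w$, both $\phi$ and $\psi$ lie below their chords, and the two deficits sum to at most $a$. Thus $\frac12(\phi-\psi)$ is within $a/2$ of an affine function of $\log w$ with slope in $[-1,1]$. By (3),

$$|\ell+k\log w-\log(\mu_0/\gamma)|\le\log32.$$

Eliminating $\log w$ gives an affine function of $\ell$ with slope in $[-1,1]$, at an additional error of at most $\log 32$.

In both cases, Lemma 3.1 bounds the total error for $y_i^c$ by

$$a+\log32+\log(2n\theta^{-3/2})=\log(2^{46}n^3\theta^{-7/2})\le E.$$

The pieces do not depend on $i$, so the range of $\ell$ on each piece is straight. ∎

A closed subinterval of a straight interval is straight. We conclude:

**Proposition 3.1.** *The interval $[0,L]$ can be partitioned into at most $12T$ straight intervals.*

## 4 Algorithm 1: Reaching the Neighborhood

In this section we find a point of the neighborhood from a guess of $y^c(\ell)$. Fix a parameter $\rho\in[2,2\sqrt n]$, which controls the number of back-solves per factorization.

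We first describe a single iteration. It adds a weighted sum $Z$ of points of $\mathcal L_\nu$ to a positive point $z^\circ$. After each addition, a positive part of the total is set aside. Only the remainder $(Du,D^{-1}v)$ determines the scaling $D=\operatorname{diag}(d)$, and we will show that this scaling rarely changes.

The iteration has a level $\omega>0$. We state it for $\omega=1$. For other levels, divide $z^\circ$ and $\mathcal L_\nu$ by $\sqrt\omega$, and multiply the returned point by $\sqrt\omega$.

**Algorithm 4.1 (one iteration).**

Data: $\nu$, $\omega$, and $z^\circ>0$ with $x^\circ\circ s^\circ\ge\omega e$.

Parameters: $\eta=1/64$ and $\tau=64\sqrt n$.

Initial values: $d=\sqrt{x^\circ/s^\circ}$, $u=v=e$, $Z=0$ and $W=N=0$. Factor $AD^2A^T$.

**while** $W<2\rho$

- Step 1: Set $\xi^0=\tau((1-\eta)e-v)_+$ and $\sigma^0=\tau((1-\eta)e-u)_+$. Let $\kappa_i>0$ solve $\kappa_i(\kappa_i+\xi_i^0+\sigma_i^0)=1$. Set $\xi=\xi^0+\kappa$ and $\sigma=\sigma^0+\kappa$.
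- Step 2: Find $z'\in\mathcal L_\nu$ and $z''\in\ker A\times\operatorname{range}A^T$ such that
$$D^{-1}x'+Ds'=\xi+\sigma,\qquad D^{-1}x''+Ds''=e-u\circ v.$$
- Step 3: Set $r=D^{-1}x'-\xi$, $h=\min\{1/(2\tau),\,3\eta/\|r\|\}$ and $z=z'+z''/h$. If $h<1/(2\tau)$, increase $N$ by one.
- Step 4: Add $h(D^{-1}x-\xi)$ to $u$, add $h(Ds-\sigma)$ to $v$, add $hz$ to $Z$, and add $h$ to $W$.
- Step 5: *Reset* every index $i$ with $\min\{u_i,v_i\}<1-4\eta$. That is, multiply $d_i$ by $\sqrt{u_i/v_i}$, replace both $u_i$ and $v_i$ by $\sqrt{u_iv_i}$, and increase $N$ by one.
- Step 6: If $N>500\rho\sqrt n$, stop and report failure.

**end (while)**

Return $W$ and $z^+=(z^\circ+Z)/W$.

Throughout the loop, $W\le2\rho+1\le5\rho/2$. Every pass either adds $1/(2\tau)$ to $W$ or increases $N$, so there are $O(\rho\sqrt n)$ passes. Section 6 shows that they need no further factorization. Note that $Z/W\in\mathcal L_\nu$. Sums below run over the passes completed so far.

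**Lemma 4.1.** *Every pass starts with $\|u\circ v-e\|\le\eta$ and $u,v\ge(1-4\eta)e$. Every pass has $\xi\circ\sigma=e$ and ends with $z^\circ+Z>0$. A returned point satisfies $x^+\circ s^+\ge\omega e$.*

**Proof.** The first two conditions hold initially. Suppose they hold at the start of a pass. Then $15/16\le u_i,v_i\le13/12$. The numbers $\xi_i^0$ and $\sigma_i^0$ cannot both be positive, since that would give $u_iv_i<(1-\eta)^2$. Therefore $\xi_i\sigma_i=1$.

Let $f=e-u\circ v$. The increments in Step 4 are

$$\Delta u=hr+D^{-1}x'',\qquad \Delta v=-hr+Ds''.\tag{6}$$

The vectors $D^{-1}x''$ and $Ds''$ are orthogonal and sum to $f$. Hence $\|\Delta u\|,\|\Delta v\|\le4\eta$, and $u,v$ remain positive. Since $\Delta u+\Delta v=f$,

$$(u+\Delta u)\circ(v+\Delta v)-e=(v-e)\circ\Delta u+(u-e)\circ\Delta v+\Delta u\circ\Delta v.$$

The norm of the right side is at most $8\eta/12+16\eta^2<\eta$. A reset preserves $u_iv_i$ and leaves $u_i=v_i>1-\eta$. This completes the induction.

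The remainder $(Du,D^{-1}v)$ is initially at most $z^\circ$. Step 4 adds $hz-h(D\xi,D^{-1}\sigma)$ to it, and resets do not change it. Since it stays positive,

$$z^\circ+Z>\sum h\,(D\xi,D^{-1}\sigma).$$

By the Cauchy–Schwarz inequality, $(\sum hd_i\xi_i)(\sum h\sigma_i/d_i)\ge W^2$. This proves the last claim. ∎

The next lemma shows that every increase of $N$ lowers a bound on the accumulated gap.

**Lemma 4.2.** *For $\omega=1$, at the end of every pass,*

$$\sum h\,x^Ts\le\frac92nW-\frac{\sqrt n}{16}N.\tag{7}$$

**Proof.** Put $\Lambda=\eta\sqrt n=\tau\eta^2$ and

$$\Phi(u,v)=\frac\tau2\Big(\|((1-\eta)e-u)_+\|^2+\|((1-\eta)e-v)_+\|^2\Big).$$

The gradient of $\Phi$ is $-(\sigma^0,\xi^0)$, and it is $\tau$-Lipschitz. If $\Phi^+$ denotes the value after Step 4, then

$$(\xi^0)^T\Delta v+(\sigma^0)^T\Delta u\le\Phi-\Phi^++\frac\tau2(\|\Delta u\|^2+\|\Delta v\|^2).$$

From $D^{-1}x=\xi+\Delta u/h$ and $Ds=\sigma+\Delta v/h$, we obtain

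$$h\,x^Ts=hn+(\xi^0)^T\Delta v+(\sigma^0)^T\Delta u+\kappa^Tf+\Delta u^T\Delta v/h.$$

Here $hn\le\Lambda/2$. Also $\kappa^Tf\le\Lambda$, because $0<\kappa_i\le1$. Write $\Delta u=f/2+q$ and $\Delta v=f/2-q$. Using $\tau\le1/(2h)$, we get

$$h\,x^Ts\le\Phi-\Phi^++\frac32\Lambda+\frac1h\Big(\frac38\eta^2-\frac12\|q\|^2\Big).\tag{8}$$

If $h=1/(2\tau)$, the last two terms of (8) sum to at most $\frac94\Lambda=\frac92hn$.

If $h<1/(2\tau)$, then $h\|r\|=3\eta$. Since $\|D^{-1}x''-Ds''\|=\|f\|\le\eta$, equation (6) gives $\|q\|\ge5\eta/2$. The last two terms then sum to at most $\frac32\Lambda-\frac{11}2\Lambda=-4\Lambda$.

Finally, an index contributes at least $\frac\tau2(3\eta)^2>4\Lambda$ to $\Phi$ just before its reset, and nothing just after. The function $\Phi$ starts at zero and is nonnegative. Summing (8), with $4\Lambda=\sqrt n/16$, proves (7). ∎

**Lemma 4.3.** *Suppose $0\le\hat z\in\mathcal L_\nu$, $\hat x^T\hat s\le n\omega$ and $\langle z^\circ,\hat z\rangle\le12\rho n\omega$. Then Algorithm 4.1 does not fail, and $\langle z^+,\hat z\rangle\le12n\omega$.*

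**Proof.** We may take $\omega=1$. By (2), (7) and Lemma 4.1, at the end of every pass,

$$0\le\langle z^\circ+Z,\hat z\rangle=\langle z^\circ,\hat z\rangle+\sum h\,x^Ts+W\hat x^T\hat s\le12\rho n+\frac{11}2nW-\frac{\sqrt n}{16}N.$$

Since $W\le5\rho/2$, this gives $N\le412\rho\sqrt n$. Dividing the final inequality by $W\ge2\rho$ proves the second claim. ∎

We now repeat this iteration, starting from the guess.

**Algorithm 4.2.**

Data: a target $\ell\ge0$, a guess $\tilde y\in\mathbf R^n$, and a tolerance $B\ge E$.

Initial values: $\nu=\exp(-\ell)$, $\mu=\nu\mu_0$, $\omega=\mu\exp(2B)$, $\gamma=0$, $\delta=1$, and $z=\tilde z=\sqrt\omega\,(\exp\tilde y,\exp(-\tilde y))$.

- Step 1: Repeat the following $J=\lceil(2B+\log(24n))/\log\rho\rceil$ times. Replace $\omega$ by $\max\{\mu,\omega/\rho\}$, and apply Algorithm 4.1 with $z^\circ=z$. If it fails, report failure. Otherwise, replace $(z,\gamma,\delta)$ by $(z^+,\,1+\gamma/W,\,\delta/W)$.
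- Step 2: Set $\bar z=(z-\delta\tilde z)/\gamma$. Return $\bar z$ if $(\bar z,\nu)\in\mathcal N(1/12)$. Otherwise, report failure.

**Proposition 4.1.** *Algorithm 4.2 takes $O(B/\log\rho)$ iterations. It succeeds whenever $\|\tilde y-y^c(\ell)\|_\infty\le B$.*

**Proof.** The count follows from the definition of $J$ and from $B\ge E\ge\log\rho$. By Lemma 4.1, $x\circ s\ge\omega e$ throughout, so every call is valid.

By induction, $z-\delta\tilde z$ is a nonnegative combination of points of $\mathcal L_\nu$ with total weight $\gamma$. Thus $\bar z\in\mathcal L_\nu$. Since $W\ge2\rho\ge4$, we end with $1\le\gamma\le4/3$, $\delta\le\rho^{-J}$ and $\omega=\mu$.

Suppose the guess has the stated accuracy, and let $\hat z=z^c(\ell)$. Then $\tilde z\le\exp(2B)\hat z$, so initially $\langle z,\hat z\rangle\le2n\omega$. By Lemma 4.3, no call fails, and $\langle z,\hat z\rangle\le12n\omega$ after each call.

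At the end, $s_i\hat x_i\le12n\mu$ and $x_is_i\ge\mu$, so $x_i\ge\hat x_i/(12n)$. The same argument applies to $s_i$. Hence

$$\delta\tilde z\le\hat z/(24n)\le z/2,\qquad\text{and so}\qquad \tfrac38z\le\bar z\le z.$$

It follows that $\bar x_i\bar s_i\ge9\mu/64>\mu/12$. By (2), $\bar x^T\bar s\le\langle\bar z,\hat z\rangle\le12n\mu$. The test in Step 2 is therefore passed. ∎

## 5 Algorithm 2: Jumping Along the Central Path

The main algorithm keeps a point $z$ of $\mathcal N(\theta)$ together with its parameter $\ell$. It works in phases, and we call the pair $(z_a,\ell_a)$ at which a phase begins its *anchor*.

A *trial of length $H$* calls Algorithm 4.2 with target, guess and tolerance

$$\ell'=\min\{\ell+H,L\},\qquad \tilde y=y(z)+\frac{\ell'-\ell}{\ell-\ell_a}\big(y(z)-y(z_a)\big),\qquad B=7E.$$

Whenever a call of Algorithm 4.2 succeeds, its output and its target become the new $z$ and $\ell$. The algorithm stops as soon as $\ell=L$.

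**Algorithm 5.1.**

Data: $A$, $b$, $c$. Parameters: $\epsilon$, $\theta$, $\rho$. Initial point: $z=z^0$ and $\ell=0$.

- Step 1: Set $(z_a,\ell_a)=(z,\ell)$. Call Algorithm 4.2 with target $\min\{\ell+E,L\}$, guess $y(z)$, and $B=E,2E,4E,\dots$, until it succeeds.
- Step 2: Make trials of lengths $H=E,2E,4E,\dots$, until one fails.
- Step 3: While $H>E$, halve $H$ and make one trial of length $H$.
- Step 4: Go to Step 1 to begin a new phase.

Step 1 ends by Proposition 4.1, and every phase except the last advances $\ell$ by at least $E$. Thus the algorithm always stops at an $\epsilon$-solution. In every trial we have $H\le\ell-\ell_a$.

**Lemma 5.1.** *A trial succeeds if $[\ell_a,\ell']$ is straight.*

**Proof.** Let $g$ be the affine map of this interval. By Lemma 3.1, $y(z)$ is within $2E$ of $g(\ell)$, and $y(z_a)$ is within $2E$ of $g(\ell_a)$. The extrapolation coefficient lies in $[0,1]$. Hence $\tilde y$ is within $6E$ of $g(\ell')$, and so within $7E$ of $y^c(\ell')$. Proposition 4.1 now applies. ∎

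**Lemma 5.2.** *There are at most $24T$ phases. A phase that advances $\ell$ by $L_j$ makes $O(\log(2+L_j/E))$ trials.*

**Proof.** After Step 2, the phase has made a failed trial with target $\min\{\ell+H,L\}$. This remains true after each trial in Step 3. Indeed, a failure supplies a new such trial, and a success moves $\ell$ so that the previous target again has this form. Therefore a phase that ends at $\ell<L$ has made a failed trial with target $\min\{\ell+E,L\}$.

The next phase reaches this target in its Step 1. If three consecutive anchors belonged to one straight interval, the failed trial would contradict Lemma 5.1. Proposition 3.1 now gives the first claim.

If Step 2 has $k$ successes, the phase makes at most $2k+1$ trials. For $k\ge1$, it advances by at least $2^{k-1}E$. This gives the second claim. ∎

**Lemma 5.3.** *All executions of Step 1 together take $O(TE/\log\rho)$ iterations.*

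**Proof.** Suppose the partition of Proposition 3.1 cuts the interval crossed in one execution into $p$ parts. Across each part, $y^c$ changes in the maximum norm by at most the length of the part plus $2E$. By Lemma 3.1, the guess has error at most $E+E+2pE\le4pE$.

Since $B$ doubles, Proposition 4.1 bounds the cost of this execution by $O(pE/\log\rho)$. The crossed intervals have disjoint interiors, so the numbers $p$ sum to at most $24T+12T$. ∎

Combining these lemmas gives the main result. Its statement about the work per iteration is proved in Section 6.

**Theorem 5.1.** *Under Assumptions 1–3, Algorithm 5.1 finds an $\epsilon$-solution in*

$$O\!\left(\frac{\log(n/\theta)}{\log\rho}\;T\,\log\Big(2+\frac{L}{T\log(n/\theta)}\Big)\right)$$

*iterations. Each iteration uses one Cholesky factorization of a matrix $AD^2A^T$, $O(\rho\sqrt n)$ back-solves and products with $A$ or $A^T$, and $O(\rho^3n^{3/2})$ other operations. These constants are absolute.*

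*In particular, if $1/\theta$ is bounded by a fixed polynomial in $n$ and $\rho=2n^{1/4}$, the number of iterations is*

$$O\big(T\log(2+L/T)\big).$$

**Proof.** Let $P\le24T$ be the number of phases. Their advances sum to $L$. By Lemma 5.2 and the concavity of the logarithm, the number of trials is $O(P\log(2+L/(PE)))$. This expression increases with $P$, so it is $O(T\log(2+L/(TE)))$.

Each trial takes $O(E/\log\rho)$ iterations. It remains to add the bound of Lemma 5.3 and to note that $E=\Theta(\log(n/\theta))$, because $\theta\le1/12$. ∎

The same algorithm has a worst-case bound that does not involve $T$.

**Theorem 5.2.** *If in addition $\langle z^0,z^*\rangle\le n\mu_0/\theta$, then Algorithm 5.1 takes $O\big((L+\log(n/\theta))/\log\rho\big)$ iterations.*

**Proof.** Let $z$ be an anchor with parameter $\nu$. We claim that $\langle z,z^*\rangle\le4n\nu\mu_0/\theta$. For the first anchor, this follows from the hypothesis. Every other anchor has $\nu\le1/2$. Applying (2) to $z$ and $\nu z^0+(1-\nu)z^*$ gives

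$$(1-\nu)\langle z,z^*\rangle\le x^Ts+\nu^2n\mu_0+\nu(1-\nu)\langle z^0,z^*\rangle,$$

which proves the claim.

Let $\nu'=\beta\nu$ be the target of Step 1, and let $z^c$ be its central point. Applying (2) to $z^c$ and $\beta z+(1-\beta)z^*$, and dividing by $\beta$, gives

$$\langle z,z^c\rangle\le n\nu\mu_0+x^Ts+\langle z,z^*\rangle\le6n\nu\mu_0/\theta.$$

On the other hand, $\langle z,z^c\rangle\ge\mu_0\sqrt{\theta\nu\nu'}\,\exp\|y(z)-y(z^c)\|_\infty$. The guess in Step 1 therefore has error at most $\log(6n\theta^{-3/2})+E/2\le2E$, and that step makes at most two calls.

There are at most $1+L/E$ phases. By Lemma 5.2, they make $O(1+L/E)$ calls in total, and each call takes $O(E/\log\rho)$ iterations. ∎

**Remark 5.1.** The hypothesis of Theorem 5.2 holds for every feasible initial point, by (2). It also holds for the classical choice $z^0=\zeta(e,e)$ with $\zeta\ge\|z^*\|_\infty$. Theorem 5.1 needs no such hypothesis.

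**Remark 5.2.** Theorem 5.1 can be exponentially stronger in $L$ than Theorem 5.2. Suppose that, besides the hypothesis of Theorem 5.2, we have $x^0\circ s^*+s^0\circ x^*\ge\theta\mu_0e$. Then the segment $\nu z^0+(1-\nu)z^*$ lies in $\mathcal N(\theta)$. Hence $T=1$ for every $\epsilon$, and the iteration bound grows only like $\log L$.

## 6 Implementation Details

### 6.1 The linear systems

Both systems in Step 2 of Algorithm 4.1 have the form

$$Ax=\tilde b,\qquad A^T\lambda+s=\tilde c,\qquad D^{-1}x+Ds=p.$$

Their unique solution is given by

$$AD^2A^T\lambda=\tilde b+AD^2\tilde c-ADp,\qquad s=\tilde c-A^T\lambda,\qquad x=Dp-D^2s.$$

Every point returned by Algorithm 4.2 is a linear combination of such solutions. Its dual vector $\lambda$ is the same combination of theirs.

### 6.2 One factorization per iteration

Let $M_0$ be the matrix factored at the start of Algorithm 4.1. A reset of index $i$ changes $d_i^2$ by a number $\chi$. This number is nonzero, because $u_i\ne v_i$ at a reset. After $k$ resets,

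$$M=AD^2A^T=M_0+C\operatorname{diag}(\chi_1,\dots,\chi_k)C^T,$$

where $C$ consists of $k$ columns of $A$, possibly repeated. Put

$$G=\operatorname{diag}(1/\chi_1,\dots,1/\chi_k)+C^TM_0^{-1}C.$$

Since $0<\det M=\det M_0\cdot\det G\cdot\prod_j\chi_j$, the matrix $G$ is nonsingular after every reset. The Woodbury formula gives

$$M^{-1}=M_0^{-1}-M_0^{-1}CG^{-1}C^TM_0^{-1}.$$

We store $G^{-1}$. A system with matrix $M$ then costs two back-solves with $M_0$, two products with $A$ or $A^T$, and $O(n+k^2)$ other operations.

A reset adds one row and one column to $G$. These are obtained from one back-solve and $O(1)$ products with $A$ or $A^T$. The block inversion formula updates $G^{-1}$ in $O(k^2)$ operations.

We carry out these updates only after the test in Step 6 has been passed, so $k\le500\rho\sqrt n$. There are $O(\rho\sqrt n)$ passes and updates. This proves the bound on the work per iteration in Theorem 5.1, including for iterations that fail.

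### 6.3 Choice of $\rho$

In the cost model of [16], a factorization takes $O(n^3)$ operations and a back-solve takes $O(n^2)$. With $\rho=2n^{1/4}$, everything in an iteration other than the factorization costs $O(n^{11/4})$. An iteration therefore has the same order of cost as in [16].

For sparse problems, $\rho=2$ may be preferable. As an example, suppose the graph joining rows of $A$ that share a column is planar. Nested dissection then computes a factor with $O(n\log n)$ entries in $O(n^{3/2})$ operations [10], and a whole iteration costs $O(n^{3/2}\log n)$.

## 7 Conclusions

We have replaced the iteration bound $O(\sqrt nL)$ by $O(T\log(2+L/T))$, where $T$ is the least number of arcs that any line-search or arc-search method needs in a polynomially wide neighborhood. The algorithm is deterministic, accepts infeasible initial points, and factors only the usual normal equations. We do not know whether the remaining logarithmic factor can be removed with a comparable number of back-solves.
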